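# A Quasi-Polynomial Step for Sandwich Approximation of Convex Pareto Surfaces at Fixed Accuracy, with a Matching Lower Bound Under Gap-ETH

Claude

*Autonomous unpublished manuscript*

A sandwich algorithm encloses a convex Pareto surface between two polyhedra and selects the next weighting vector where they are farthest apart. For $n$ objectives and $p$ previous solves, the method of Bokrantz and Forsgren makes this selection by enumerating up to order $p^{\lfloor n/2\rfloor}$ vertices. For normalized objectives, we show that $p^{O(\log p/(\theta^2\varepsilon))}$ linear programs suffice, whatever $n$ is, either to certify that the distance is below a tolerance $\varepsilon$ or to find a weighting vector that attains a fraction $1-\theta$ of it. If the outer polyhedron is nondegenerate, the exact selection is recovered by examining only the nearly farthest vertices and their neighbors. Under the gap exponential time hypothesis (Gap-ETH), the exponent is optimal up to one constant factor for all sufficiently small $\theta$ and $\varepsilon$. The problem becomes NP-hard if either parameter is set to zero.

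*Key words*: multicriteria optimization; sandwich algorithms; Hausdorff distance; sparse approximation; computational complexity

## 1. Introduction

A multicriteria optimization problem is often explored by computing finitely many Pareto optimal solutions and letting a decision maker navigate among their convex combinations. Radiation therapy planning is a prominent example (Craft et al. 2006). Each solution is expensive, so it matters both where the next one is placed and whether the current ones can be certified to be sufficient.

Sandwich algorithms address both questions for convex problems (Solanki et al. 1993, Craft et al. 2006, Rennen et al. 2011). They maintain an inner and an outer polyhedral approximation of the Pareto surface. The distance $G$ between the two bounds the approximation error, and the direction in which it is attained gives the weights of the next scalar problem. Finding this direction is a nonconvex problem, which we call the *step problem*.

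Bokrantz and Forsgren (2013) solve the step problem exactly, with at most one linear program for each vertex of the outer approximation. After $p$ solves with $n$ objectives, their bound on the number of vertices is of order $p^{\lfloor n/2\rfloor}$ for fixed $n$. The number can be exponential in $n$ even when $p<2n$. Later refinements avoid many of the linear programs but still generate the vertices (Dörfler et al. 2022, Lammel et al. 2025).

In this paper, we remove the exponential dependence on $n$ at any fixed accuracy. Let the objectives be normalized, let $\varepsilon$ be the stopping tolerance, and allow a relative loss $\theta$ in the step problem. We show in Theorem 4.1 that

$$p^{\,1+2\ln(2p)/(\theta^2\varepsilon)}$$

linear programs suffice. For the Pareto order, the exponent may also be taken as $1+\ln n/(2\theta^2\varepsilon^2)$, which is logarithmic rather than linear in $n$. Under the nondegeneracy assumption of Bokrantz and Forsgren, a second phase recovers their exact step. It uses at most $n+1$ further linear programs for each vertex whose distance from the inner approximation is at least $(1-\theta)^2\max\{G,\varepsilon\}$.

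We then show in Theorem 6.1 that, under Gap-ETH and for small $\theta$ and $\varepsilon$, no algorithm improves the first exponent by more than a constant factor. For the Pareto order, this lower bound concerns arbitrary sets of previous weights. For general polyhedral ordering cones, it holds already in the first iteration.

## 2. Preliminaries

### 2.1. Notation and Terminology

The vector of ones is $e$, and the unit vectors are $e_l$. For a vector $u$ and a set $A$ of indices, $u(A)=\sum_{l\in A}u_l$. A polyhedron in $\mathbb R^n$ given by inequalities is *nondegenerate* if exactly $n$ of them are active at each vertex. Every vertex then has at most $n$ neighbors, which are found by pivoting.

We measure the work of an algorithm by its number of linear programs, each with $O(p)$ variables and constraints. The remaining work is polynomial per linear program.

### 2.2. Problem Formulation

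Let $f=(f_1,\dots,f_n)^T$, with $n\ge2$, be a vector of convex functions to be minimized over a nonempty convex set $X$. The ordering cone is

$$C=\{z: t_l^Tz\ge0,\ l=1,\dots,\bar n\},$$

where the vectors $t_l$ are nonnegative, span $\mathbb R^n$, and satisfy $e^Tt_l=1$. The Pareto order has $t_l=e_l$. Both this order and the trade-off cones of Bokrantz and Forsgren have $\bar n=n$.

The set of weighting vectors is $\Lambda=\operatorname{conv}\{t_1,\dots,t_{\bar n}\}$. For $w\in\Lambda$, the problem $\mathrm{SUM}(w)$ is to minimize $w^Tf(x)$ over $X$. We assume that the minimum is attained.

### 2.3. Sampling Inequalities

We use two standard inequalities (see, e.g., Boucheron et al. 2013, Chapter 2). Let $\bar Y$ be the average of $k$ independent, identically distributed random variables in $[0,1]$. If $\mathbb E\bar Y\ge a>0$ and $s>0$, then the multiplicative Chernoff bound gives

$$\Pr(\bar Y<a-s)\le\exp\bigl(-ks^2/(2a)\bigr).\tag{1}$$

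If $\bar Y_1,\dots,\bar Y_p$ are averages of this kind, with arbitrary means and arbitrary dependence between different averages, then Hoeffding's lemma gives

$$\mathbb E\max_i\,(\mathbb E\bar Y_i-\bar Y_i)\le\sqrt{\ln p/(2k)}.\tag{2}$$

## 3. The Sandwich Algorithm

### 3.1. Polyhedral Approximations

**Definition 3.1 (Sandwich).** A *sandwich* consists of weighting vectors $w_1,\dots,w_p$, where $w_l=t_l$ for $l\le\bar n$, and objective vectors $y_1,\dots,y_p$, where $y_j$ is the image of an optimal solution to $\mathrm{SUM}(w_j)$. With $r_j=w_j^Ty_j$, its inner and outer approximations are

$$Z_{\rm in}=\operatorname{conv}\{y_1,\dots,y_p\}+C,\qquad Z_{\rm out}=\{z:w_j^Tz\ge r_j,\ j=1,\dots,p\}.$$

Its *slack matrix* has entries $S_{ij}=w_j^Ty_i-r_j$. The sandwich is *initial* if $p=\bar n$, and *normalized* if $S_{ij}\le1$ for all $i$ and $j$.

Optimality of $y_j$ gives $S_{ij}\ge0$, and convexity gives $Z_{\rm in}\subseteq f(X)+C\subseteq Z_{\rm out}$. A sandwich whose points lie in $[0,1]^n$ is normalized. If the largest slack is $R>1$, dividing the objectives by $R$ normalizes the sandwich and replaces the tolerance $\varepsilon$ by $\varepsilon/R$.

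### 3.2. Quantifying the Approximation Error

For $w\in\Lambda$, let

$$U(w)=\min_i w^Ty_i,\qquad L(w)=\min_{z\in Z_{\rm out}}w^Tz,\qquad g(w)=U(w)-L(w).$$

We call $g(w)$ the *gap* of $w$. It is nonnegative, it vanishes at every $w_j$, and it is evaluated by one linear program. The recession cone of $Z_{\rm out}$ is the pointed cone $C$, so $L(w)$ is attained at a vertex.

By separation, $Z_{\rm in}=\{z:w^Tz\ge U(w)\text{ for all }w\in\Lambda\}$. The *depth* of a point $z$ therefore satisfies

$$\delta(z):=\min\{\eta\in\mathbb R:z+\eta e\in Z_{\rm in}\}=\max_{w\in\Lambda}\bigl(U(w)-w^Tz\bigr).\tag{3}$$

One linear program gives both $\delta(z)$ and a maximizing $w$. With $V$ denoting the vertex set of $Z_{\rm out}$, the step problem is to find

$$G=\max_{w\in\Lambda}g(w)=\max_{z\in Z_{\rm out}}\delta(z)=\max_{v\in V}\delta(v),\tag{4}$$

together with a maximizing weighting vector. The value $G$ is the one-sided Hausdorff distance used by Bokrantz and Forsgren (2013), and (3) and (4) correspond to their Propositions 4.1 and 4.2. We call $v\in V$ *optimal* if $\delta(v)=G$.

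The sandwich algorithm stops if $G<\varepsilon$. Otherwise it solves $\mathrm{SUM}(w)$ for a maximizer $w$ in (4), adds the result to the sandwich, and repeats.

### 3.3. Relation to Previous Work

Rennen et al. (2011) solve (4) by enumerating the facets of $Z_{\rm in}$. Bokrantz and Forsgren (2013) enumerate $V$ instead and reuse bounds from earlier iterations. Lammel et al. (2025) give further criteria for when the depth of a vertex need not be recomputed. They obtain two linear programs per iteration for two objectives, and show that their criteria yield no constant bound for more objectives. The number of weighted-sum solves is a separate question, studied for example by Rote (1992), Daskalakis et al. (2016), and Lammel and Küfer (2023).

Deciding whether a polytope given by inequalities lies in one given by vertices is coNP-complete (Freund and Orlin 1985), and König (2014) proves hardness of several Hausdorff distance problems. The step problem is more special, because its polyhedra are nested and each inequality is tight at one of the given points.

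Replacing a convex combination by a short random average is a classical idea (Althöfer 1994, Lipton et al. 2003). Brandão and Harrow (2015) use it to approximate a class of bilinear problems within an additive error $s$ in time $\exp(O(\log n\log p/s^2))$, where $n$ and $p$ are the two dimensions. Our second exponent is essentially this method with $s=\theta\varepsilon$, adapted to the unbounded set $Z_{\rm out}$. Our first exponent is smaller by a factor of order $\varepsilon$ when $p$ is polynomial in $n$. The gain comes from sampling constraints that are active at an optimal vertex, which makes every sampled quantity a nonnegative slack.

The lower bound also draws on earlier ideas. Grouping clauses into blocks is used in the birthday repetition of Aaronson et al. (2014). Detecting violated equations by signed sums appears in Charikar et al. (2011), and choosing one sign for each group of terms is related to Montgomery-Smith (1990). Golowich (2026) proves nearly tight conditional lower bounds for free games and approximate Nash equilibria. We know of no earlier lower bound for the step problem.

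## 4. The Weight Averaging Algorithm

### 4.1. Solution by Enumerating Averages of Previous Weights

Fix $\theta\in(0,1)$ and $\varepsilon\in(0,1]$, and let

$$k_1=\Bigl\lceil\frac{2\ln(2p)}{\theta^2\varepsilon}\Bigr\rceil,\qquad k_2=\Bigl\lceil\frac{\ln p}{2\theta^2\varepsilon^2}\Bigr\rceil.$$

Let $\Omega_1$ list the averages of $k_1$ vectors from $w_1,\dots,w_p$, and let $\Omega_2$ list the averages of $k_2$ vectors from $t_1,\dots,t_{\bar n}$. Repetitions are allowed in both. Let $\Omega$ be the shorter list.

**Algorithm 4.1 (The Weight Averaging Step)**

*Phase 1.*

1. For each $w\in\Omega$, compute $g(w)$ and a vertex $v(w)$ that attains $L(w)$.
2. Let $\hat G$ be the largest gap found, and let $\hat w$ attain it.
3. If $\hat G<(1-\theta)\varepsilon$, report that $G<\varepsilon$. Otherwise return $\hat w$.

*Phase 2 (optional).*

1. Put $\tau=(1-\theta)\max\{\hat G,\varepsilon\}$, and visit every vertex $v(w)$ with $w\in\Omega$ and $g(w)\ge\tau$.
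2. On the first visit to a vertex $v$, compute $\delta(v)$. If $\delta(v)\ge\tau$, visit its neighbors.
3. If all depths found are below $\varepsilon$, report that $G<\varepsilon$. Otherwise return the largest depth and a weighting vector that attains it in (3).

**Theorem 4.1.** *For every normalized sandwich, the following statements hold.*

*(i) Phase 1 either correctly reports that $G<\varepsilon$, or returns $\hat w$ with $g(\hat w)\ge(1-\theta)\max\{G,\varepsilon\}$. It solves at most $p^{1+\kappa}$ linear programs, where*

$$\kappa=\min\Bigl\{\frac{2\ln(2p)}{\theta^2\varepsilon},\ \frac{\ln\bar n}{2\theta^2\varepsilon^2}\Bigr\}.\tag{5}$$

*(ii) Suppose that $Z_{\rm out}$ is nondegenerate, and let $N$ be the number of its vertices of depth at least $(1-\theta)^2\max\{G,\varepsilon\}$. If $G<\varepsilon$, Phase 2 reports this. Otherwise it finds all optimal vertices and returns $G$ and an exact maximizer of $g$. It solves at most $\min\{(n+1)N,|V|\}$ linear programs.*

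The proof is given in §4.3.

### 4.2. Locating the Optimal Vertices

The following proposition shows that the depth of each optimal vertex is almost attained by a member of either list.

**Proposition 4.2.** *Let $v$ be an optimal vertex of a normalized sandwich. Then each of $\Omega_1$ and $\Omega_2$ contains a vector $w$ such that*

$$U(w)-w^Tv\ge G-\theta\max\{G,\varepsilon\}.\tag{6}$$

**Proof.** Let $w^*$ attain $\delta(v)$ in (3). Then

$$G\ge U(w^*)-L(w^*)\ge U(w^*)-w^{*T}v=G,$$

so $v$ attains $L(w^*)$. Linear programming duality gives multipliers $\mu\ge0$ such that $w^*=\sum_j\mu_jw_j$, and such that $w_j^Tv=r_j$ whenever $\mu_j>0$. Multiplication by $e^T$ shows that $\sum_j\mu_j=1$. For every $i$,

$$\sum_j\mu_jS_{ij}=w^{*T}(y_i-v)\ge G.\tag{7}$$

Draw indices $j_1,\dots,j_{k_1}$ independently from $\mu$, and let $w\in\Omega_1$ be the average of the corresponding weighting vectors. Every sampled constraint is active at $v$, so

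$$w^T(y_i-v)=\frac1{k_1}\sum_{s=1}^{k_1}S_{ij_s}.$$

This is an average of variables in $[0,1]$, and its mean is at least $G$ by (7). If $G=0$, then (6) follows from nonnegativity. Otherwise put $\Gamma=\max\{G,\varepsilon\}$. By (1),

$$\Pr\bigl(w^T(y_i-v)<G-\theta\Gamma\bigr)\le\exp\Bigl(-\frac{k_1\theta^2\Gamma^2}{2G}\Bigr)\le\exp\Bigl(-\frac{k_1\theta^2\varepsilon}{2}\Bigr)\le\frac1{2p}.$$

With probability at least $1/2$, none of these $p$ events occurs. This proves (6) for $\Omega_1$.

For $\Omega_2$, write $w^*=\sum_l\nu_lt_l$ with $\nu$ a probability vector. Draw $l_1,\dots,l_{k_2}$ independently from $\nu$, and let $w$ be the average of the vectors $t_{l_s}$. Then

$$w^T(y_i-v)=\frac1{k_2}\sum_sS_{il_s}-\frac1{k_2}\sum_s(t_{l_s}^Tv-r_{l_s}).$$

The left-hand side has mean at least $G$, and the second average does not depend on $i$. Applying (2) to the first averages gives

$$\mathbb E\bigl[U(w)-w^Tv\bigr]\ge G-\sqrt{\ln p/(2k_2)}\ge G-\theta\varepsilon.$$

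Some outcome therefore satisfies (6). □

### 4.3. Identifying the Next Weighting Vector

**Proof of Theorem 4.1.** The lists have at most $p^{k_1}$ and $\bar n^{k_2}$ members. Because $\bar n\le p$ and $\bar n^{\ln p}=p^{\ln\bar n}$, the shorter one has at most $p^{1+\kappa}$.

We always have $\hat G\le G$. If $G\ge\varepsilon$, Proposition 4.2 gives $\hat G\ge(1-\theta)G\ge(1-\theta)\varepsilon$, so Phase 1 returns a vector with the stated gap. If $G<\varepsilon$, it either reports this or returns a vector with gap at least $(1-\theta)\varepsilon$. This proves (i).

For (ii), we use the following fact. For $w\in\Lambda$ and a scalar $b$, any two vertices of $Z_{\rm out}$ with $w^Tz\le b$ are joined by a path through such vertices. Indeed, a vertex that does not minimize $w^Tz$ has an improving edge, and this edge is bounded because $w^Tz$ is bounded below. Every vertex thus has a decreasing path to the minimizing face. That face is a pointed polyhedron, so its graph is connected.

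Suppose that $G\ge\varepsilon$, so that $\tau\le(1-\theta)G$. Let $v$ be any optimal vertex. By Proposition 4.2, some $w\in\Omega$ has $U(w)-w^Tv\ge\tau$. Then $g(w)\ge\tau$, so $v(w)$ is visited. By the fact above, there is a path from $v(w)$ to $v$ whose vertices all satisfy $U(w)-w^Tz\ge\tau$. By (3), they all have depth at least $\tau$, so the search reaches $v$. The largest depth found is therefore $G$, and a weighting vector that attains it has gap $G$. If $G<\varepsilon$, all depths are below $\varepsilon$ and the report is correct.

In both cases $\tau\ge(1-\theta)^2\max\{G,\varepsilon\}$. The starting vertices have depth at least $\tau$. Hence every visited vertex is one of the $N$ vertices in the statement or a neighbor of one, which gives the count. □

### 4.4. Termination

A rounding step makes the sandwich algorithm finite even when Phase 2 is omitted.

**Proposition 4.3.** *Suppose that $f(X)\subseteq[0,1]^n$ and $\theta<1/2$, and let $K=\lceil n'/(\theta\varepsilon)\rceil$, where $n'=\bar n$. In each iteration, run Phase 1 and stop if it reports that $G<\varepsilon$. Otherwise write $\hat w=\sum_l\nu_lt_l$ as a convex combination, put $u=\sum_l\lfloor K\nu_l\rfloor t_l/K$, and solve $\mathrm{SUM}(u/e^Tu)$. Then every weighting vector selected has gap at least $(1-2\theta)\max\{G,\varepsilon\}$, and the algorithm stops after at most $\binom{K+\bar n}{\bar n}$ such solves.*

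**Proof.** Let $z$ attain $L(\hat w)$. For all $i$ and $l$, we have $t_l^T(y_i-z)\le S_{il}\le1$. Hence

$$u^T(y_i-z)\ge\hat w^T(y_i-z)-\bar n/K\ge g(\hat w)-\theta\varepsilon\ge(1-2\theta)\max\{G,\varepsilon\}>0.$$

Thus $0<e^Tu\le1$, and $u/e^Tu$ has the stated gap. Previously used weighting vectors have gap zero, so no $u$ occurs twice. There are at most $\binom{K+\bar n}{\bar n}$ possible vectors $u$. □

## 5. Comparison with the Vertex Enumerative Algorithm

The cost of vertex enumeration is governed by $|V|$, which Bokrantz and Forsgren bound by the upper bound theorem of McMullen (1970). The resulting exponent of $p$ is $\lfloor n/2\rfloor$. For their ordering cones and fixed $\theta$ and $\varepsilon$, the exponent in (5) is $O(\log n)$.

The exact variant has the additional term $(n+1)N$. In the worst case $N$ equals $|V|$, but it can be exponentially smaller.

**Example 5.1.** Take the Pareto order with $n=2m+2$ and coordinates $(a,b,s_1,s_1',\dots,s_m,s_m')$. Choose distinct numbers $\eta_i\in(0,1/100)$. Let $f(X)$ be the segment between

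$$y=(0,1,\eta_1/2,\eta_1/2,\dots,\eta_m/2,\eta_m/2)\quad\text{and}\quad y'=(1,0,\dots,0).$$

There is a sandwich with $p=3m+3$, all of whose points equal $y$ or $y'$, such that

$$Z_{\rm out}=\{z\ge0:\ 2a+b\ge1,\ a+s_i+s_i'\ge\eta_i,\ i=1,\dots,m\}.$$

At most $n-1$ constraints are active at a point unless $a\in\{0,\eta_1,\dots,\eta_m,1/2\}$, and then at most $n$ are active. The polyhedron is thus nondegenerate. It has $2^m$ vertices with $a=0$.

The only vertex with $a=1/2$ is $(1/2,0,\dots,0)$, which has depth $1/4$. Every other vertex satisfies $v+e/50\ge y$, and so has depth at most $1/50$. For $\varepsilon=1/4$ and $\theta=1/2$, it follows that $N=1$. Algorithm 4.1 solves this step problem exactly with $n^{O(\log n)}$ linear programs, whereas vertex enumeration generates more than $2^{n/2-1}$ vertices.

## 6. Lower Bounds on the Computational Complexity

### 6.1. Problem Statement

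Let $\mathrm{GAP}(\theta,\varepsilon)$ be the following problem. The input is a rational sandwich with points in $[0,1]^n$ and a positive rational number $t\ge\varepsilon$. The task is to distinguish $G\ge t$ from $G<(1-\theta)t$. Any method with the guarantee of Theorem 4.1(i) solves this problem, because it suffices to compare the returned gap with $(1-\theta)t$.

We reduce from formulas with $M$ clauses, each having at most three literals, in which every variable occurs in at most $D$ clauses. Such a formula is *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma M$ clauses. For some constants $D$ and $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable formulas (Papadimitriou and Yannakakis 1991, Arora et al. 1998).

Gap-ETH (Dinur 2016, Manurangsi and Raghavendra 2017) asserts that, for some constants $D$, $\gamma$, and $c_0>0$, no algorithm makes this distinction in time $O(2^{c_0M})$. The hypothesis is usually stated for formulas with linearly many clauses. The linear-size reduction of Papadimitriou and Yannakakis gives the bounded-occurrence form used here.

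**Theorem 6.1.** *The following statements hold for sandwiches of multiobjective linear programs.*

*(i) Assume Gap-ETH. There are constants $c,\theta_0>0$ such that, for all fixed $\theta\in(0,\theta_0]$ and $\varepsilon\in(0,1/4]$, no algorithm solves $\mathrm{GAP}(\theta,\varepsilon)$ in time*

$$p^{\,c\ln p/(\theta^2\varepsilon)}$$

*times a polynomial in the input length. This holds for the Pareto order. It also holds for initial sandwiches if the ordering cone is part of the input.*

*(ii) For the Pareto order, $\mathrm{GAP}(0,1/4)$ is NP-hard, and so is $\mathrm{GAP}(\theta_1,0)$ for some constant $\theta_1>0$.*

The idea is to let a weighting vector encode a truth assignment. The outer approximation penalizes vectors that mix several assignments, and the inner approximation penalizes vectors that are inconsistent.

### 6.2. Construction of the Sandwich

Choose integers $h\ge2$, $q\ge1$, and $m\ge1$ such that

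$$k=2hq^2m\quad\text{satisfies}\quad M\le km\le4M.\tag{8}$$

The parameters $h$, $q$, and $m$ will be of order $1/\varepsilon$, $1/\theta$, and $\ln p$, respectively.

*Blocks and labels.* Distribute the clauses over $k$ blocks of at most $m$ clauses each, allowing empty blocks. A *label* of a block is an assignment to the variables of its clauses that satisfies all of them. Labels of different blocks are regarded as distinct, and each block has at most $8^m$ labels. If some block has no label, or no block has two, satisfiability can be decided directly. We exclude these cases.

*Comparisons.* A *comparison* joins two blocks and partitions their labels into two sides $A^+$ and $A^-$. We use two kinds.

- Every two blocks have a *mass comparison*, whose sides are their respective label sets.
- Every two blocks have a *consistency comparison* for each variable that they share. Here $A^+$ consists of the labels of the first block that set the variable true and the labels of the second block that set it false.

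*Matchings.* A *matching* is a set of $k/2$ comparisons that involves each block exactly once. We fix a list of matchings as follows. Because $k$ is even, the mass comparisons can be partitioned into $k-1$ matchings, all of which we include.

Each block is involved in at most $3mD$ consistency comparisons. Greedy edge coloring therefore partitions these into at most $6mD$ classes, none of which involves a block twice. We complete each class to a matching by adding mass comparisons, and include it in the list.

*Tests.* Let $\Sigma$ be a multiset of $O(q^4)$ vectors in $\{-1,1\}^{q^2}$ such that the coordinates of a uniformly chosen member are unbiased and four-wise independent. Such a multiset is constructible in polynomial time (Alon et al. 1986).

Split each matching into $h$ *batches*, and each batch into $m$ *groups* of $q^2$ comparisons. For every batch, every $\sigma\in\Sigma$, and every $\chi\in\{-1,1\}^m$, define a set $T$ of labels, called a *test*. From the $j$th comparison of the $i$th group, $T$ contains the side $A^+$ if $\chi_i\sigma_j=1$ and the side $A^-$ otherwise. It contains no other labels.

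*Points and weights.* There is one objective for each label and one for each test, and the order is the Pareto order. Put $\rho=1/(8hq)$ and define the sandwich by the following table.

| Index | Weighting vector | Point | Value $r$ |
|---|---|---|---|
| Label $l$ | $e_l$ | $0$ at $l$; $1$ elsewhere | $0$ |
| Test $T$ | $e_T$ | $0$ at the coordinate of $T$; $1$ at the labels in $T$; $2\rho$ elsewhere | $0$ |
| Labels $l\ne l'$ of one block | $(e_l+e_{l'})/2$ | $\rho$ at $l$ and $l'$; $1$ elsewhere | $\rho$ |

Because $0<\rho<1/2$, each point is the unique minimizer of its own weighted sum among the listed points. The table is thus a sandwich for the linear problem of minimizing $f(x)=\sum_ix_iy_i$ over the unit simplex, and all its points are Pareto optimal.

There are $O(M)$ matchings, each with $h|\Sigma|2^m=O(M^22^m)$ tests. There are at most $k64^m$ labels and pairs of labels. Hence

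$$p=O(M^364^m),\tag{9}$$

and the construction takes time polynomial in this bound.

### 6.3. The Approximation Error of the Construction

Let

$$\beta=\frac{\gamma}{12D^2},\qquad G_0=2\rho+\frac{1-2\rho}{2h}.$$

Then $1/(2h)<G_0\le3/(4h)$.

**Proposition 6.2.** *If the formula is satisfiable, then $G\ge G_0$. If it is $\gamma$-unsatisfiable, then $G\le(1-\beta/(18q))G_0$.*

**Proof.** A *labeling vector* has the value $1/k$ at one label of each block and is zero elsewhere.

Suppose that the formula is satisfiable, and let $w$ be the labeling vector of a satisfying assignment. Each side of each comparison has mass $1/k$. Thus $w(T)=mq^2/k=1/(2h)$ for every test, and every test point has weighted sum $G_0$. Every other point has weighted sum at least $1-1/k>G_0$. Hence $U(w)=G_0$. The point that is zero at the chosen labels and one elsewhere lies in $Z_{\rm out}$, so $L(w)=0$ and $G\ge G_0$.

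Now suppose that the formula is $\gamma$-unsatisfiable. Let $u$ be a nonnegative vector indexed by the labels, and let $\alpha$ be its total mass. Let $u_b$ be the mass of block $b$, and let $u_b^{\max}$ be its largest entry. Define

$$I(u)=\sum_b(u_b-u_b^{\max}),\qquad \Delta(u)=\max_{\mathcal M}\sum_{(A^+,A^-)\in\mathcal M}|u(A^+)-u(A^-)|,$$

where $\mathcal M$ ranges over the listed matchings. We proceed in three steps.

*Step 1: the vector $u$ is mixed or inconsistent.* We show that

$$3\Delta(u)+2I(u)\ge\beta\alpha.\tag{10}$$

By homogeneity, assume that $\alpha=1$. Choose a label of largest mass in each block, and let $\bar u$ be the corresponding labeling vector.

Give each variable its value in the chosen label of some block that contains it. This assignment violates at least $\gamma M$ clauses. Each violated clause contains a variable on which two chosen labels disagree, so there are at least $\gamma M/D$ such variables. Each gives a consistency comparison with $|\bar u(A^+)-\bar u(A^-)|=2/k$. These comparisons lie in at most $6mD$ matchings, so (8) gives

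$$\Delta(\bar u)\ge\frac2k\cdot\frac{\gamma M}{6mD^2}\ge\beta.$$

The $k-1$ matchings of mass comparisons give

$$\sum_b|u_b-1/k|\le\frac2k\sum_{b<b'}|u_b-u_{b'}|\le2\Delta(u).$$

It follows that

$$\|u-\bar u\|_1=I(u)+\sum_b|u_b^{\max}-1/k|\le2I(u)+2\Delta(u).$$

The sides within a matching are disjoint, so $\Delta(\bar u)\le\Delta(u)+\|u-\bar u\|_1$. This proves (10).

*Step 2: some test detects the inconsistency.* We show that

$$\min_Tu(T)\le\frac1{2h}\Bigl(\alpha-\frac{\Delta(u)}{2q}\Bigr).\tag{11}$$

For $d\in\mathbb R^{q^2}$ and $\sigma$ uniform in $\Sigma$, put $Y=\sigma^Td$. Four-wise independence gives $\mathbb EY^2=\|d\|_2^2$ and $\mathbb EY^4\le3\|d\|_2^4$. Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. Therefore

$$\mathbb E|\sigma^Td|\ge\|d\|_2/\sqrt3\ge\|d\|_1/(2q).\tag{12}$$

Take a matching that attains $\Delta(u)$ and one of its batches. Let $\alpha'$ be the mass of the blocks in this batch. Let $d^i$ be the vector of differences $u(A^+)-u(A^-)$ in its $i$th group. The test defined by $\sigma$ and $\chi$ has

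$$u(T)=\frac{\alpha'}2+\frac12\sum_{i=1}^m\chi_i\,\sigma^Td^i.$$

For each $\sigma$, choose $\chi$ so that all terms of the sum are nonpositive. Averaging over $\sigma$ and using (12), we find a test in this batch with

$$u(T)\le\frac{\alpha'}2-\frac1{4q}\sum_i\|d^i\|_1.$$

Averaging this bound over the $h$ batches proves (11).

*Step 3: every gap is small.* Let $w\in\Lambda$, and let $u$ be its restriction to the labels, so that $\alpha\le1$. The point of test $T$ has weighted sum at most $2\rho+(1-2\rho)u(T)$. Because $(1-2\rho)/(4hq)\ge\rho$, inequality (11) gives

$$U(w)\le2\rho+\frac{1-2\rho}{2h}\,\alpha-\rho\Delta(u).$$

Every $z\in Z_{\rm out}$ is nonnegative and has at most one coordinate below $\rho$ in each block. Hence $L(w)\ge\rho I(u)$. By (10), we have $\Delta(u)+I(u)\ge\beta\alpha/3$, and so

$$g(w)\le2\rho+\alpha\Bigl(\frac{1-2\rho}{2h}-\frac{\rho\beta}3\Bigr)\le G_0-\frac{\rho\beta}3.$$

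The last inequality holds because the coefficient of $\alpha$ is positive. Finally, $G_0\le3/(4h)$ gives $\rho\beta/3=\beta/(24hq)\ge\beta G_0/(18q)$. □

### 6.4. Choice of Parameters

**Proof of Theorem 6.1.** We first prove (i) for the Pareto order. Put $\theta_0=\beta/20$, and take

$$q=\Bigl\lfloor\frac{\beta}{20\theta}\Bigr\rfloor,\qquad h=\Bigl\lfloor\frac1{2\varepsilon}\Bigr\rfloor,\qquad m=\Bigl\lceil\sqrt{\frac{M}{2hq^2}}\Bigr\rceil.$$

Then $q\ge1$ and $h\ge2$, and (8) holds for $M\ge2hq^2$. We also have $G_0>\varepsilon$ and $\theta<\beta/(18q)$. By Proposition 6.2, solving $\mathrm{GAP}(\theta,\varepsilon)$ with $t=G_0$ distinguishes the two kinds of formula.

For fixed $\theta$ and $\varepsilon$, the number $m$ is of order $\sqrt M$. By (9), $\ln p\le5m$ for all large $M$. Using $1/\theta\le40q/\beta$ and $1/\varepsilon\le4h$, we obtain

$$\frac{(\ln p)^2}{\theta^2\varepsilon}\le\frac{160000\,hq^2m^2}{\beta^2}\le\frac{320000\,M}{\beta^2}.$$

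An algorithm with the running time in (i) would therefore make the distinction in time

$$\exp\bigl(320000\,cM/\beta^2+O(\sqrt M)\bigr).$$

This contradicts Gap-ETH for a sufficiently small $c$ that depends only on $c_0$ and $\beta$.

To obtain an initial sandwich, append an objective that is identically zero, and fix a small rational $\xi>0$. Replace each unit weighting vector $w$ by $(w,\xi)$. Replace each pair weighting vector $w$ by the two vectors $(w,0)$ and $(w,2\xi)$. Let these vectors, scaled to have sum one, be the generators $t_l$ of a new ordering cone.

The generators span the enlarged space because at least one pair exists. None is redundant. Before scaling, a unit generator is the unique maximizer of its own coordinate. A pair generator is the unique maximizer of the sum of its two coordinates among the generators with the same, extreme, last coordinate. Each generator retains its unique optimal point. The new sandwich is therefore initial, and $p$ has at most doubled.

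Extend $U$ and $L$ by homogeneity, and let $(w,s)$ be a nonnegative combination of the generators with $e^Tw=1$. Clearly $U(w,s)=U(w)$. By linear programming duality, $L(w)=\rho\pi^*$, where $\pi^*$ is the largest total coefficient of pair vectors in a representation of $w$ by the old weighting vectors.

A representation of $w$ with total pair coefficient $\pi$ lifts to a representation of $(w,s)$ exactly when $|s-\xi|\le\xi\pi$. Some representation lifts, so one with total pair coefficient $\pi^*$ does too. Hence $L(w,s)=L(w)$. Moreover, $s=\xi$ is admissible for every $w$. After normalization, the new error $G'$ thus satisfies

$$G/(1+\xi)\le G'\le G.$$

The inequalities $G_0>\varepsilon$ and $\theta<\beta/(18q)$ are strict. For a sufficiently small $\xi$, independent of $M$, the preceding argument therefore applies with $t=G_0/(1+\xi)$. This completes (i).

For (ii), use the constants $D$ and $\gamma$ of the NP-hardness result, and assume that $M\ge4$. The choice $m=1$, $h=2$, and $q=\lceil\sqrt M/2\rceil$ satisfies (8) and has $G_0>1/4$. It gives a reduction to $\mathrm{GAP}(0,1/4)$. The choice $m=q=1$ and $h=M$ also satisfies (8), and gives a reduction to $\mathrm{GAP}(\beta/20,0)$. Both reductions take polynomial time by (9). □

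## 7. Summary and Discussion

We have shown that, for a normalized sandwich with error at least $\varepsilon$, an average of $O(\log p/(\theta^2\varepsilon))$ previous weighting vectors attains a fraction $1-\theta$ of the largest gap. Enumerating these averages gives a step whose cost is quasi-polynomial at fixed accuracy, for any number of objectives. In the nondegenerate case, the averages also lead to every optimal vertex through vertices of nearly maximal depth. Under Gap-ETH and for small $\theta$ and $\varepsilon$, the exponent has the optimal order in $p$, $\theta$, and $\varepsilon$ simultaneously.

The results have three limitations. First, the exact step can still be expensive when many vertices have nearly maximal depth, in keeping with Theorem 6.1(ii). Second, the exponent (5) is large at practical tolerances, and we claim no improvement in running time for problems with about ten objectives. Third, the bounds concern the work between weighted-sum solves. The number of solves may itself be exponential in $n$.

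We do not know whether the lower bound for the Pareto order holds for sandwiches generated by the greedy rule itself. We also leave open whether a smaller dependence on $\varepsilon$ is possible when only a small constant fraction of the largest gap is required.
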